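# Optimal and Lossless Recovery from Lowpass Data with a Fixed Number of Periodic Mixers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in a shift-invariant space with $N$ generators and period $T$ has as many degrees of freedom as a signal bandlimited to $N\pi/T$, yet a lowpass filter with this cutoff may remove most of its energy. We determine how much energy can be retained if the signal first passes through a single chain of $T$-periodic mixers and time-invariant filters, none of which amplifies. For generators forming a Riesz basis, we give a formula for the optimal worst-case fraction and show that three $\pm1$ mixers come arbitrarily close to it, for every $N$. Two mixers lose a factor of order $N$ in the worst case. The optimal fraction equals one exactly when the series defining the Grammian converges uniformly, as it does for time-limited and for bandlimited generators. Under this condition, five $\pm1$ mixers and four filters with $\pm1$ frequency responses map the space isometrically onto the lowpass band, with no error. These are existence results: the filters are ideal, the switching rate is unrestricted, and the five mixers are merely measurable.

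## I. Introduction

Many acquisition devices respond only to low frequencies. A wideband signal can still be identified through such a device if it has enough structure, but its recovery is robust to noise only if a substantial part of its energy arrives in the passband. It is therefore natural to move the energy there before filtering.

Eldar and Pohl [1] studied this problem for shift-invariant (SI) spaces with $N$ generators and period $T$. They showed that the lowpass filter (LPF) needs a cutoff of at least $N\pi/T$, that time-invariant prefilters alone are of no use, and that a periodic mixer sometimes makes recovery possible. They asked for which generators such preprocessing succeeds. The difficulty they identified is that a single mixer has to serve a continuum of frequencies at once.

In this paper we allow mixers and filters to alternate in one channel. For this architecture we settle both when stable recovery is possible and how much energy can be kept. Section II defines the *efficiency* of a non-amplifying front end as the worst-case fraction of signal energy that passes the LPF. The generators are assumed throughout to form a Riesz basis. Section III bounds the efficiency by an explicit number $\eta_*$, and shows that stable recovery is possible if and only if $\eta_*>0$. In Section IV we prove that three binary mixers approach $\eta_*$ at the minimal cutoff.

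Our main result, in Section V, removes the loss altogether. If the series defining the Grammian converges uniformly, then five binary mixers and four all-pass filters carry the SI space *exactly* onto the signals bandlimited to $N\pi/T$. This condition is also necessary. The mixers depend only on $N$, $T$ and a bound on the rate of convergence, so that only the filters are adapted to the space. In Section VI we show that two mixers always achieve $\pi^2\eta_*/(16N)$ to any accuracy, while for some spaces with $\eta_*=1$ they cannot exceed $9/N$. Section VII lists open problems.

Periodic mixing underlies the modulated wideband converter [3], and a single branch with filtering and modulation appears in [4]. Recent SI samplers [5], [6] use mixers to improve stability, with guarantees that assume a nonvanishing or rank condition on the mixed generators. In optics, cascades of modulators and filters realize unitary maps of $N$ frequency bins with $O(N)$ components [7]. When the field is confined to $N$ modes, at least $N+1$ phase masks are needed, and $2N+5$ suffice for even $N$; see [8]–[10]. We obtain a count independent of $N$ by using unlimited bandwidth inside the cascade.

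The closest earlier idea comes from quantum computing. Nehoran, Slote and Yuen [11] implement every finite-dimensional unitary in constant depth, using fan-out gates and many ancillas, by encoding amplitudes as linear functions of a Gaussian vector. Yuan, Zi and Zhang [12] similarly turn a unitary into a change of coordinates. Section IV uses this principle, but must realize it with Fourier multipliers and periodic sign changes alone. It also draws on the Gaussian behavior of sums with random signs [14] and on bent functions [15]. The iteration in Section V is in the spirit of Nash's corrections by ever faster oscillations [16]. The upper bound in Section VI is related to the one-query bound of [13].

## II. Problem Formulation

### A. Notations

We write $\hat x(\omega)=\int x(t)e^{-j\omega t}dt$. The signals in $L^2(\mathbb R)$ bandlimited to $[-B,B]$ form the space $PW(B)$, and the LPF $P_B$ is the orthogonal projection onto it. A bounded function and the operator of multiplication by it share the same letter.

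Let $\mathbb T=\mathbb R/\mathbb Z$, $H=L^2(\mathbb T)$ and $e_k(t)=e^{j2\pi kt}$. An *array* is a linear map $X:\mathbb C^N\to H$, that is, a list of $N$ functions. It is an *isometry* if $X^*X=I$. We denote the operator norm by $\|X\|$, the Hilbert–Schmidt norm by $\|X\|_2$ and the smallest singular value by $\sigma_{\min}(X)$.

### B. Problem Formulation

The SI space $\mathcal S_T(\phi)$ consists of the complex signals
$$x(t)=\sum_{n=1}^N\sum_{k\in\mathbb Z}a_n[k]\,\phi_n(t-kT),\qquad a_n\in\ell^2 .$$
Its Grammian $\mathbf M(\omega)$ has entries
$$[\mathbf M(\omega)]_{mn}=\frac1T\sum_{k\in\mathbb Z}\overline{\hat\phi_m(\omega+2\pi k/T)}\,\hat\phi_n(\omega+2\pi k/T).$$
We always assume the Riesz condition $c_1I\preceq\mathbf M(\omega)\preceq c_2I$ a.e., with $0<c_1\le c_2<\infty$. The generators are *orthonormal* if $\mathbf M=I$.

Let $\mathbf M_B(\omega)$ be the same sum restricted to $|\omega+2\pi k/T|\le B$. We say that $\phi$ has *uniform tails* if
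$$\tau_\phi(B):=\operatorname*{ess\,sup}_\omega\ \operatorname{tr}\big(\mathbf M(\omega)-\mathbf M_B(\omega)\big)\longrightarrow0\qquad(B\to\infty).\tag{1}$$

A *cascade with $m$ mixers* is an operator
$$C=G_m\,p_m\,G_{m-1}\cdots G_1\,p_1\,G_0 .$$
Here the mixers $p_i$ are measurable $T$-periodic functions with $|p_i|\le1$, and the $G_i$ are time-invariant filters with measurable frequency responses $|g_i|\le1$. Causality is not required.

A mixer or filter is *binary* if it takes, or its response takes, only the values $\pm1$. A cascade is binary if all its factors are binary and $G_0=G_m=I$. Binary cascades are unitary.

We observe $y=P_BCx$. The *efficiency* of $C$ and its optimal value over all cascades with $m$ mixers are
$$\eta(C,B)=\inf_{x\in\mathcal S_T(\phi),\ \|x\|=1}\|P_BCx\|^2,\qquad \eta_m(\phi,B)=\sup_C\ \eta(C,B).$$
Recovery is stable precisely when $\eta(C,B)>0$. Least-squares reconstruction then multiplies the energy of an error in $y$ by at most $1/\eta(C,B)$.

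### C. Fibers

In all proofs and examples we rescale to $T=1$. For $\omega\in\Omega=[-N\pi,-N\pi+2\pi)$, the *fiber* of $x$ is
$$x_\omega=\sum_k\hat x(\omega+2\pi k)\,e_k\in H,\qquad \|x\|^2=\frac1{2\pi}\int_\Omega\|x_\omega\|^2d\omega .$$
A periodic mixer multiplies every fiber by the same function $p$. A filter multiplies $e_k$ by $g(\omega+2\pi k)$, and any measurable choice of these numbers defines a filter. Thus a cascade acts on the fibers by operators $C_\omega$ in which the filters may depend on $\omega$ but the mixers may not.

The LPF acts as the projection $Q_{B,\omega}$ onto those $e_k$ with $|\omega+2\pi k|\le B$. For $B=N\pi$ this projection is $Y_0Y_0^*$ a.e., where $Y_0=[e_0,\dots,e_{N-1}]$.

Let $\Phi(\omega)$ be the array of fibers of the generators. Then $\mathbf M=\Phi^*\Phi$, and $X(\omega)=\Phi(\omega)\mathbf M(\omega)^{-1/2}$ is an isometry. The signals in the SI space are exactly those with $x_\omega=X(\omega)f(\omega)$ for some $f\in L^2(\Omega,\mathbb C^N)$; see also [2]. Consequently
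$$\eta(C,B)=\operatorname*{ess\,inf}_{\omega}\ \sigma_{\min}\big(Q_{B,\omega}C_\omega X(\omega)\big)^2 .\tag{2}$$
If $B<N\pi$, then $Q_{B,\omega}$ has rank less than $N$ on a set of positive measure, and the efficiency is zero. We therefore assume $N\pi/T\le B<\infty$ from now on.

## III. Recovery Conditions

The relevant benchmark is the efficiency of a very wide LPF without preprocessing:
$$\eta_*(\phi)=\lim_{B'\to\infty}\eta(I,B')=\lim_{B'\to\infty}\operatorname*{ess\,inf}_\omega\ \lambda_{\min}\big(\mathbf M(\omega)^{-1}\mathbf M_{B'}(\omega)\big).\tag{3}$$
Whenever $\eta(I,B')>0$, we have a polar decomposition
$$Q_{B',\omega}X(\omega)=V(\omega)S(\omega),\qquad V(\omega)^*X(\omega)=S(\omega)\succeq\eta(I,B')^{1/2}I .\tag{4}$$
The isometries $V(\omega)$ are measurable in $\omega$, and they all map into the span of a fixed finite set of exponentials.

**Proposition 1.** *Let $\phi$ satisfy the Riesz condition, and let $B\ge N\pi/T$.*

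*(a) For every $m$ we have $\eta_m(\phi,B)\le\eta_*(\phi)$.*

*(b) If $\eta_*(\phi)>0$, then $\eta_1(\phi,B)>0$.*

*(c) We have $\eta_*(\phi)=1$ if and only if $\phi$ has uniform tails.*

Hence some cascade permits stable recovery at the minimal cutoff if and only if some finite cutoff permits it without preprocessing.

*Proof.* (a) A bounded subset of $H$ is relatively compact if and only if its Fourier tails tend to zero uniformly. A fixed mixer preserves relative compactness, and no filter increases a tail. Hence $\{C_\omega^*e_k:\omega\in\Omega\}$ is relatively compact for each $k$.

Only finitely many $k$ occur in the passband. Given $\varepsilon>0$, there is therefore a $B'$ with $\|Q_{B,\omega}C_\omega(I-Q_{B',\omega})\|\le\varepsilon$ for a.e. $\omega$. This gives $\|P_BCx\|\le\|P_{B'}x\|+\varepsilon\|x\|$, and so $\eta(C,B)^{1/2}\le\eta_*^{1/2}+\varepsilon$.

(b) Choose $B'$ for which (4) holds, and regard $V(\omega)$ as an $n\times N$ matrix with $n$ fixed. By the Cauchy–Binet formula, some $N$ of its rows have a determinant of modulus at least $\binom nN^{-1/2}$. These rows form a contraction, so its smallest singular value obeys the same bound. Let $G_0$ pass only these $N$ frequencies of the fiber, taking the first such set in a fixed order.

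Let $p(t)=e^{-j\pi t}$ on $[0,1)$. Its Fourier coefficients are $2/(j\pi(2k+1))$. Any $N$ of the vectors $Y_0^*pe_k$ form a multiple of a Cauchy matrix and are thus independent. Only finitely many such matrices occur, so $\sigma_{\min}(Y_0^*pG_0X(\omega))$ is bounded below.

(c) By (2),
$$1-\eta(I,B')=\operatorname*{ess\,sup}_\omega\big\|\mathbf M^{-1/2}(\mathbf M-\mathbf M_{B'})\mathbf M^{-1/2}\big\| .$$
This lies between $\tau_\phi(B')/(Nc_2)$ and $\tau_\phi(B')/c_1$. ∎

**Example 1.** Bandlimited Riesz generators have uniform tails. So do generators with $\sum_r\|\phi_n1_{[r,r+1)}\|<\infty$, and in particular time-limited ones. Indeed, the fiber
$$(\phi_n)_\omega(t)=\sum_r\phi_n(t+r)e^{-j\omega(t+r)}$$
is then a continuous $H$-valued function of $\omega$, so its range over $\Omega$ is relatively compact.

**Example 2.** Split $\Omega$ into infinitely many intervals $\Omega_r$, and let $\hat\phi=\sum_r1_{\Omega_r+2\pi r}$. This single generator is orthonormal and has $\eta_*=0$. No cascade allows stable recovery at any finite cutoff.

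## IV. Preprocessing With Three Mixers

**Theorem 1.** *If $\phi$ satisfies the Riesz condition, $B\ge N\pi/T$ and $m\ge3$, then*
$$\eta_m(\phi,B)=\eta_*(\phi).$$
*This value is approached by binary cascades with three mixers, each of which is piecewise constant on finitely many equal subintervals of the period.*

The first mixer will make the spectrum of an array look like a sample of Gaussian vectors. The Gaussian law is unitarily invariant, so the spectra of any two isometries then agree approximately up to a permutation. A filter, a mixer and a second filter perform this permutation, and the last mixer undoes the first. We develop these steps in the generality needed for Section V.

### A. Auxiliary Variables

Let $A$ be a finite abelian group with the uniform probability measure. A mixer on $\mathbb T\times A$ is a multiplication operator. A filter on $\mathbb T\times A$ multiplies each character by a number, its response. We identify $H$ with the functions that do not depend on the variable in $A$. The first lemma shows that fast switching can simulate this extra variable.

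**Lemma 1.** *Consider finitely many binary mixers and unitary filters on $\mathbb T\times A$, finitely many products $C$ of them, and finitely many $x,x'\in H$. Each mixer can be replaced by a binary mixer on $\mathbb T$, and each filter by a unitary filter on $\mathbb T$, so that all the numbers $\langle Cx,x'\rangle$ change arbitrarily little. Binary filters remain binary.*

Since $C$ is unitary, the numbers $\|Cx-x'\|$ also change arbitrarily little.

*Proof.* It suffices to remove one cyclic factor from $A=A'\times\mathbb Z_\nu$. For a positive integer $\lambda$, put
$$(J_\lambda f)(t,v)=f\big(t,v,\lfloor\nu\lambda t\rfloor\bmod\nu\big),\qquad v\in A'.$$
Then $\|J_\lambda\|\le\sqrt\nu$, and $J_\lambda$ fixes $H$. For each $w\in\mathbb Z_\nu$, the indicator of $\{t:\lfloor\nu\lambda t\rfloor\equiv w\}$ tends weak-$*$ to $1/\nu$. Hence $\langle J_\lambda f,J_\lambda f'\rangle\to\langle f,f'\rangle$ as $\lambda\to\infty$.

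Replace a mixer $p$ by $p^\lambda=J_\lambda p$, so that $p^\lambda J_\lambda f=J_\lambda(pf)$. Replace a filter $G$ with response $g$ by the filter $G^\lambda$ with response
$$g^\lambda(k+r\lambda,\alpha)=g(k,\alpha,r\bmod\nu),\qquad-\lambda/2\le k<\lambda/2,\quad r\in\mathbb Z,$$
where $\alpha$ indexes the characters of $A'$.

The function $e^{j2\pi l\lfloor\nu\lambda t\rfloor/\nu}$ contains only frequencies $r\lambda$ with $r\equiv l \pmod\nu$. Thus $G^\lambda J_\lambda f=J_\lambda Gf$ whenever $f$ is a trigonometric polynomial in $t$ of degree less than $\lambda/2$. By density, $\|G^\lambda J_\lambda f-J_\lambda Gf\|\to0$ for every $f$.

Applying this factor by factor gives $\|C^\lambda x-J_\lambda Cx\|\to0$. Therefore $\langle C^\lambda x,x'\rangle\to\langle Cx,x'\rangle$. ∎

### B. Sign Patterns With Gaussian Spectra

Let $\mathcal N_d$ be the law of a row vector of $d$ independent standard complex Gaussians. Let $W_2$ be the quadratic Wasserstein distance. We use two standard facts.

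- Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments [17, Thm. 6.9]. It implies convergence of the integrals of any function of at most quadratic growth that is continuous a.e. for the limit law.
- For two empirical measures on equally many points, $W_2$ is attained by a permutation. This follows from Birkhoff's theorem on doubly stochastic matrices.

Let $\mathbb F$ be the field with $q$ elements, where $q$ is a power of two, and let $\chi(v)=(-1)^{\operatorname{Tr}v}$. The additive characters of $\mathbb F$ are $v\mapsto\chi(\alpha v)$ with $\alpha\in\mathbb F$.

Fix $0\le a<1$ and put $b=\sqrt{1-a^2}$. Given $h_1,\dots,h_d:\mathbb F\times\mathbb Z_\nu\to\{\pm1\}$, define row vectors $\zeta(\alpha,l)\in\mathbb C^d$ by the Fourier expansions
$$\frac{h_i(v,w)-a}{b}=\frac1{\sqrt{q\nu}}\sum_{\alpha,l}\zeta_i(\alpha,l)\,\chi(\alpha v)\,e^{j2\pi lw/\nu}.\tag{5}$$
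Let $\mu_l$ be the empirical measure of the $q-1$ vectors $\zeta(\alpha,l)$ with $\alpha\ne0$.

**Lemma 2.** *For all $d$ and $\delta>0$ there are $q,\nu>1/\delta$ and sign patterns $h_1,\dots,h_d$ such that*
$$W_2(\mu_l,\mathcal N_d)\le\delta\quad\text{for all }l\ne0,\qquad\quad\frac1{q\nu}\sum_{\alpha=0\text{ or }l=0}|\zeta(\alpha,l)|^2\le\delta^2.\tag{6}$$

*Proof.* Fix an odd $\nu>\max(1/\delta,4d/\delta^2)$. Choose all values $h_i(v,w)$ independently with mean $a$, and let $q\to\infty$. The second expression in (6) has expectation at most $d/\nu+d/q$. By Markov's inequality, the second condition holds with probability at least $1/2$ for large $q$.

Fix $l\neq0$. Each $\zeta_i(\alpha,l)$ is a sum of independent centered terms of modulus at most $2/(b\sqrt{q\nu})$. By orthogonality of characters, these random variables are orthonormal as $(i,\alpha)$ varies. Also $\mathbb E[\zeta_i(\alpha,l)\zeta_{i'}(\alpha',l)]=0$ for all indices, because $2l\ne0$ in $\mathbb Z_\nu$.

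By the central limit theorem, $(\zeta(\alpha,l),\zeta(\alpha',l))$ tends in law to $\mathcal N_{2d}$ along every sequence of choices $\alpha\ne\alpha'$. Its moments of each order are bounded, by Hoeffding's inequality.

Let $F$ be continuous with at most quadratic growth. It follows that $\mathbb EF(\zeta(\alpha,l))\to\int Fd\mathcal N_d$ uniformly in $\alpha$, and that the covariance of $F(\zeta(\alpha,l))$ and $F(\zeta(\alpha',l))$ tends to zero uniformly in $\alpha\neq\alpha'$. Hence $\int Fd\mu_l\to\int Fd\mathcal N_d$ in mean square.

Apply this to $|\cdot|^2$ and to a countable family of bounded continuous functions that determines weak convergence. We obtain $W_2(\mu_l,\mathcal N_d)\to0$ in probability. Since $\nu$ is fixed, (6) holds with positive probability for large $q$. ∎

### C. A Side Channel

A binary mixer $s=a+b\rho$ splits a signal $x$ into a main part $ax$ and a side part $b\rho x$. We now show that a filter–mixer–filter block can process the side part arbitrarily, while its action on the main part hardly changes.

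**Lemma 3.** *Let $0\le a<1$, $b=\sqrt{1-a^2}$ and $\varepsilon>0$, and let finitely many pairs $(X,Y)$ of isometries be given. There exist a finite abelian group $A$ and a binary mixer $s=a+b\rho$ on $\mathbb T\times A$, with mean within $\varepsilon$ of $a$, such that the following holds.*

*To each binary mixer $p$ on $\mathbb T$ there corresponds a binary mixer $\tilde p$ on $\mathbb T\times A$ with $\|(\tilde p-p)x\|\le\varepsilon\|x\|$ for all $x\in H$. For each given pair and any binary filters $G,G'$ on $\mathbb T$, there are binary filters $\tilde G,\tilde G'$ on $\mathbb T\times A$ that agree with $G,G'$ on $H$ and satisfy*
$$\big\|\tilde G'\tilde p\,\tilde G\,(U+b\rho X)-(G'pGU+b\rho Y)\big\|\le2\varepsilon\tag{7}$$
*for every array $U$ with $\|U\|\le1$.*

Note that $s$ and $\tilde p$ are the same for all the pairs.

*Proof.* **Reduction.** The stated properties of $\tilde p,\tilde G,\tilde G'$ bound the contribution of $U$ to (7) by $\varepsilon$. It remains to send $\rho X$ to within $\varepsilon$ of $\rho Y$.

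Let $u_i=\sqrt d\,1_{[(i-1)/d,\,i/d)}$ and $E=[u_1,\dots,u_d]$. For large $d$, all the given isometries are as close as we wish to isometries into the range of $E$. Two such isometries differ by a unitary map of that range. Moreover $|\rho|\le2/b$ for every binary $s$. It therefore suffices to fix $d$ and to send $\rho E$ arbitrarily close to $\rho EW$, for every $d\times d$ unitary $W$.

**The mixers.** Take the patterns of Lemma 2. Let $A=\mathbb F\times\mathbb Z_\nu\times\mathbb F^2$, with coordinates $(v,w,z_1,z_2)$. Define
$$s=h_i(v+z_1z_2,\,w)\quad\text{for }t\in\Big[\frac{i-1}d,\frac id\Big),\qquad\quad
\tilde p=\begin{cases}\chi(z_1v),&z_2=0,\\ p(t),&z_2\ne0.\end{cases}\tag{8}$$
Then $\|(\tilde p-p)x\|\le2q^{-1/2}\|x\|$ for $x\in H$. The term $\alpha=l=0$ in (6) shows that the mean of $s$ is within $\delta$ of $a$.

The functions
$$f_{k,l,\alpha}=e_k(t)\,e^{j2\pi lw/\nu}\,\chi(\alpha v)\,\chi(\alpha z_1z_2)$$
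are orthonormal. The $u_i$ are translates of each other, so their $k$th Fourier coefficients have a common modulus $r_k$, with $\sum_kr_k^2=1$. Collect the phases of these coefficients in a diagonal unitary $D_k$. By (5),
$$\rho E=\frac1{\sqrt{q\nu}}\sum_{k,l,\alpha}r_k\,f_{k,l,\alpha}\ \zeta(\alpha,l)D_k .\tag{9}$$

**The permutation.** Let $l\neq0$. The images of $\mu_l$ under right multiplication by $D_k$ and by $D_kW$ are both within $\delta$ of $\mathcal N_d$. Hence there is a permutation $\pi_{k,l}$ of $\mathbb F\setminus\{0\}$ with
$$\frac1{q-1}\sum_{\alpha\ne0}\big|\zeta(\alpha,l)D_k-\zeta(\pi_{k,l}\alpha,l)D_kW\big|^2\le4\delta^2.\tag{10}$$
For $l=0$, take the identity permutation.

**The filters.** Index the characters of $\mathbb T\times A$ by $(k,\alpha,l,\beta_1,\beta_2)$. For $\alpha=0$, give $\tilde G$ and $\tilde G'$ the responses $g(k)$ and $g'(k)$ of $G$ and $G'$. For $\alpha\ne0$, give them the responses
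$$\chi\Big(\frac{\beta_1\beta_2}\alpha+\beta_1(\alpha+\pi_{k,l}\alpha)\Big)\qquad\text{and}\qquad\chi\Big(\frac{\beta_1\beta_2}\alpha+\beta_1(\alpha+\pi_{k,l}^{-1}\alpha)\Big).$$

On $\mathbb F^2$, the function $\chi(\alpha z_1z_2)$ with $\alpha\neq0$ has Fourier coefficients $q^{-1}\chi(\beta_1\beta_2/\alpha)$. The pulse $q1_{\{z=(\gamma,0)\}}$ has Fourier coefficients $q^{-1}\chi(\beta_1\gamma)$.

Put $\alpha'=\pi_{k,l}\alpha$ and $\gamma=\alpha+\alpha'$. The filter $\tilde G$ replaces the last factor of $f_{k,l,\alpha}$ by the pulse at $(\gamma,0)$. On this pulse $\tilde p=\chi(\gamma v)$, which changes $\chi(\alpha v)$ to $\chi(\alpha'v)$. Finally $\tilde G'$ replaces the pulse by $\chi(\alpha'z_1z_2)$. Thus
$$\tilde G'\tilde p\,\tilde G f_{k,l,\alpha}=f_{k,l,\pi_{k,l}\alpha}\qquad(\alpha\neq0).$$

By (10), the terms of (9) with $\alpha\neq0$ and $l\ne0$ are sent to the corresponding part of $\rho EW$ with Hilbert–Schmidt error at most $2\delta$. By (6), the remaining parts of $\rho E$ and $\rho EW$ each have Hilbert–Schmidt norm at most $\delta$. Therefore
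$$\|\tilde G'\tilde p\,\tilde G\rho E-\rho EW\|_2\le4\delta .$$
Taking $\delta$ small completes the proof. ∎

### D. Proof of Theorem 1

By Proposition 1(a), only the lower bound is needed. We may assume $\eta_*>0$, $B=N\pi$ and $m=3$.

Choose $B'$ for which (4) holds, and a finite $\varepsilon$-net of the isometries $V(\omega)$. Apply Lemma 3 with $a=0$, $p=1$ and $G=G'=I$ to the pairs $(V,Y_0)$, where $V$ runs through the net. Now $\rho=s$ and $s^2=1$, so
$$\|s\,\tilde G'\tilde p\,\tilde G\,s\,V-Y_0\|\le2\varepsilon .$$
Lemma 1 gives binary cascades on $\mathbb T$ with common mixers and error less than $3\varepsilon$. By (8) and the definition of $J_\lambda$, these mixers are step functions on a uniform grid.

On each fiber, use the filters of the first net point within $\varepsilon$ of $V(\omega)$. Since $C_\omega$ is unitary,
$$\|Y_0^*C_\omega-V(\omega)^*\|=\|C_\omega V(\omega)-Y_0\|\le4\varepsilon .$$
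By (4), $\sigma_{\min}(Y_0^*C_\omega X(\omega))\ge\eta(I,B')^{1/2}-4\varepsilon$. Let $\varepsilon\to0$ and then $B'\to\infty$. ∎

## V. Preprocessing With Five Mixers

The cascades of Theorem 1 switch faster as the error decreases, and they need not converge. Two more mixers allow us to eliminate the error.

**Theorem 2.** *Fix $N$, $T$ and a function $\tau$ with $\tau(B)\to0$ as $B\to\infty$. There are five measurable $T$-periodic functions $p_1,\dots,p_5$ with values $\pm1$ that have the following property. For any two sets $\phi,\psi$ of $N$ orthonormal generators with $\tau_\phi,\tau_\psi\le\tau$, there are binary filters $G_1,\dots,G_4$ such that*
$$p_5G_4\,p_4G_3\,p_3G_2\,p_2G_1\,p_1\,\phi_n=\psi_n,\qquad1\le n\le N.$$
*If all $\phi_n$ and $\psi_n$ are real, the filters can be chosen to preserve real signals.*

**Corollary 1.** *For generators satisfying the Riesz condition, the following are equivalent.*

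*(i) The generators have uniform tails.*

*(ii) Some cascade has efficiency one at some finite cutoff.*

*(iii) A binary cascade with five mixers maps $\mathcal S_T(\phi)$ isometrically onto $PW(N\pi/T)$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 1. Assume (i). The generators with fibers $X(\omega)$ are orthonormal, generate the same space and have uniform tails. Apply Theorem 2 to them and to
$$\psi_n(t)=\sqrt{N/T}\,\operatorname{sinc}(Nt/T-n+1),\qquad\operatorname{sinc}t=\frac{\sin\pi t}{\pi t}.$$
The cascade commutes with shifts by $T$, and these shifts of the $\psi_n$ form an orthonormal basis of $PW(N\pi/T)$. This gives (iii). ∎

In case (iii) the signal is recovered by running the cascade backwards. If $\phi$ is already orthonormal, the Nyquist samples of the output are the expansion coefficients themselves:
$$y\big(kT+(n-1)T/N\big)=\sqrt{N/T}\;a_n[k].$$

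**Example 3.** Let $\hat\phi_1,\dots,\hat\phi_N$ be the indicators of $N$ adjacent frequency bins of width $2\pi$. Let $\hat\psi_n=\sum_m W_{mn}(\omega)\hat\phi_m$, where $W$ is measurable, $2\pi$-periodic and unitary. Theorem 2 shows that the same five mixers realize every such transformation exactly, including every constant unitary map of the $N$ bins.

### A. Correcting an Error

The key step is that a small error can be made arbitrarily smaller by a small change of the same nine factors. The first mixer diverts a little energy into the side channel. The third mixer returns part of it, shaped so as to cancel the error. The fifth mixer collects the rest.

**Proposition 2.** *Let $0\le a<1$. For each of finitely many pairs $(X,Y)$ of isometries, let $C=p_5G_4\cdots G_1p_1$ be a binary cascade on $\mathbb T$ with*
$$a\,\|CX-Y\|\le1-a .$$
*Assume that the mixers are common to all pairs. For every $\varepsilon>0$ and every $K$ there are new binary cascades $C'$, again with five common mixers, such that*
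$$\|C'X-Y\|<\varepsilon,\qquad\|p_i'-p_i\|_H^2<3(1-a),\qquad g_i'(k)=g_i(k)\ \text{ for }|k|\le K .$$

*Proof.* Put $b=\sqrt{1-a^2}$. For each pair, write $L_1=G_2p_2G_1$ and $L_2=G_4p_4G_3$, and define
$$U=aL_1p_1X,\qquad U'=a\,p_3L_2^*p_5Y,\qquad V=\frac{U'-aU}b,\qquad V'=bU-aV .$$
We have $\|U'-U\|=a\|CX-Y\|\le1-a$, and hence
$$\|V\|\le\frac{(1-a)+(1-a)a}{b}=b .$$
The orthogonal matrix $\left(\begin{smallmatrix}a&b\\ b&-a\end{smallmatrix}\right)$ sends $(U,V)$ to $(U',V')$, and $U^*U=U'^*U'=a^2I$. It follows that $V'^*V'=V^*V\preceq b^2I$.

Let $\varepsilon'>0$. Choose an interval $J\subset\mathbb T$ so short that, for all pairs,
$$2\|1_JU\|+\frac4b\|1_JV\|\le\varepsilon'.\tag{11}$$
Since $L^2(J)$ is infinite-dimensional, each pair admits an array $R$ supported in $J$ with
$$R^*V=R^*V'=0,\qquad R^*R=b^2I-V^*V .$$
Then $(V+R)/b$ and $(V'+R)/b$ are isometries.

Apply Lemma 3, with tolerance $\varepsilon'$, to all the pairs
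$$\Big(p_1X,\ \frac{V+R}b\Big)\qquad\text{and}\qquad\Big(\frac{p_3(V'+R)}b,\ p_5Y\Big).$$
Use the first kind to modify $L_1$ to $\tilde L_1$, and the second kind to modify $L_2$ to $\tilde L_2$. With the mixer $s=a+b\rho$ of that lemma, put
$$\tilde p_1=sp_1,\qquad\tilde p_5=sp_5,\qquad\tilde p_3=\begin{cases}sp_3,&t\notin J,\\ p_3,&t\in J.\end{cases}$$

From $s^2=1$ we get $s\rho=b-a\rho$. Therefore $s(U+\rho V)=U'+\rho V'$. We can now follow $X$ through the cascade:
$$\begin{aligned}
\tilde p_1X&=a\,p_1X+b\rho\,p_1X,\\
\tilde L_1(a\,p_1X+b\rho\,p_1X)&\approx U+\rho(V+R),\\
\tilde p_3\big(U+\rho(V+R)\big)&\approx p_3U'+\rho\,p_3(V'+R),\\
\tilde L_2\big(p_3U'+\rho\,p_3(V'+R)\big)&\approx a\,p_5Y+b\rho\,p_5Y=\tilde p_5Y .
\end{aligned}$$
The second and fourth lines each have error at most $2\varepsilon'$, by (7). The error in the third line is $p_3(1-s)1_J(U+\rho V)$, whose norm is at most $\varepsilon'$ by (11). All factors are unitary and $\tilde p_5^2=1$, so
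$$\|\tilde p_5\tilde L_2\tilde p_3\tilde L_1\tilde p_1X-Y\|\le5\varepsilon'.$$

For $i=1,3,5$, the squared $L^2$ distance from $\tilde p_i$ to $p_i$ is at most $\int|s-1|^2\le2(1-a)+2\varepsilon'$. For $i=2,4$ it is at most $\varepsilon'^2$. The new filters agree with the old ones on $H$.

Choose $\varepsilon'$ small, and apply Lemma 1 both to the whole cascades and to their individual factors. Testing the mixers with $x=e_0$ and $x'=p_i$ gives the bound on $\|p_i'-p_i\|_H$. Testing the filters with $x=x'=e_k$ gives $|g_i'(k)-g_i(k)|<1$ for $|k|\le K$. As both numbers are signs, they are equal. ∎

### B. Proof of Theorem 2

Let $\mathcal K_0$ be the set of isometries $X$ such that
$$\sum_{|k|>K}\|X^*e_k\|^2\le\tau(\pi K)\qquad\text{for all integers }K\ge N .$$
This set is compact. Since $|\omega|\le N\pi$ on $\Omega$, it contains almost every fiber array of the generators in the theorem. Give $\mathcal K=\mathcal K_0\times\mathcal K_0$ the metric $\|X-X'\|+\|Y-Y'\|$.

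Put $\delta_r=2\cdot4^{-r}$. At stage $r$ we construct five binary mixers, a finite Borel partition of $\mathcal K$, and four binary filters for each cell, such that
$$\|C^{(r)}X-Y\|\le\delta_r\qquad\text{for all }(X,Y)\in\mathcal K .\tag{12}$$
Here $C^{(r)}$ uses the filters of the cell containing $(X,Y)$. At stage $0$, every factor is the identity.

Given stage $r$, refine the partition into finitely many cells of diameter at most $\delta_{r+1}/2$, and select one pair in each cell. Apply Proposition 2 to these pairs with
$$a=\frac1{1+\delta_r},\qquad\varepsilon=\frac{\delta_{r+1}}2,\qquad K=r .$$
Its hypothesis holds because $a\delta_r=1-a$. Assign to each cell the new filters of its selected pair. The cascades are unitary, so (12) holds at stage $r+1$.

The mixers satisfy
$$\|p_i^{(r+1)}-p_i^{(r)}\|_H\le\sqrt{3\delta_r}=\sqrt6\cdot2^{-r}.$$
They therefore converge in $H$ to functions $p_i$ with values $\pm1$. For each $k$, the filter responses at $k$ do not change after stage $|k|$. They thus define Borel functions $g_i(k;X,Y)\in\{\pm1\}$ on $\mathcal K$.

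For a fixed pair, each of the nine factors converges strongly to a unitary operator, and hence so does their product. By (12), the limit cascade sends $X$ exactly to $Y$. Its mixers depend only on $\mathcal K$.

Now let $\Phi(\omega)$ and $\Psi(\omega)$ be the fiber arrays of $\phi$ and $\psi$. Define filters on the line by
$$g_i(\omega+2\pi k)=g_i\big(k;\Phi(\omega),\Psi(\omega)\big),\qquad\omega\in\Omega,\ k\in\mathbb Z .$$
Then $C_\omega\Phi(\omega)=\Psi(\omega)$ a.e., which means $C\phi_n=\psi_n$.

If the generators are real, keep these responses on $(0,\pi)+2\pi\mathbb Z$, which is a union of fibers, and extend them evenly. The new cascade preserves real signals. Each $C\phi_n-\psi_n$ is real and has a spectrum vanishing on $(0,\pi)+2\pi\mathbb Z$, so it is zero. ∎

## VI. Preprocessing With Fewer Than Three Mixers

By Proposition 1(b), a filter and one mixer give stable recovery whenever any cascade does. The next theorem shows that the efficiency depends sharply on the number of mixers.

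**Theorem 3.** *Let $B\ge N\pi/T$.*

*(a) All generators satisfying the Riesz condition obey*
$$\eta_2(\phi,B)\ge\frac{\pi^2}{16N}\,\eta_*(\phi).$$

*(b) For every $N$, $B$ and $\varepsilon>0$ there are $N$ bandlimited orthonormal generators with*
$$\eta_1(\phi,B)\le\varepsilon,\qquad\eta_2(\phi,B)\le\frac9N,\qquad\eta_3(\phi,B)=1 .$$

In particular, for $N\ge10$ the number three in Theorem 1 cannot be lowered, even with non-binary components.

*Proof of (a).* Let $\xi,\xi'$ be independent row vectors with law $\mathcal N_N$. Define
$$g(\xi,\xi')=\frac{\xi'\xi^*}{|\xi'\xi^*|},\qquad F(\xi,\xi')=g(\xi,\xi')\,\xi'^*\xi,$$
with $g=1$ when $\xi'\xi^*=0$. The matrix $\mathbb EF$ commutes with every unitary, so $\mathbb EF=\kappa I$. Taking the trace and using $|\xi|\ge N^{-1/2}\sum_i|\xi_i|$ gives
$$\kappa=\frac{\mathbb E|\xi'\xi^*|}N=\frac{\sqrt\pi}{2N}\,\mathbb E|\xi|\ge\frac\pi{4\sqrt N}.$$

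Apply Lemma 2 with $a=0$ and $2d$ patterns, and write its vectors as $(\zeta,\zeta')$. Form $s$ as in (8) from the first $d$ patterns, and $s'$ from the others. For $d\times N$ isometric matrices $Z,Z'$, put
$$\xi=\zeta(\alpha,l)D_kZ,\qquad\xi'=\zeta'(\alpha,l)D_kZ'.$$
Let $G$ have response $g(\xi,\xi')$ at $(k,\alpha,l,\beta_1,\beta_2)$. By (9),
$$(EZ')^*s'Gs\,EZ=\frac1{q\nu}\sum_{k,l,\alpha}r_k^2\,F(\xi,\xi').$$

For fixed $k$ and $l\ne0$, the empirical law of $(\xi,\xi')$ over $\alpha\ne0$ is within $\delta$ of $\mathcal N_{2N}$ in $W_2$. The function $F$ has quadratic growth and is continuous a.e. The terms with $\alpha=0$ or $l=0$ contribute at most $\delta^2$. Hence the sum tends to $\kappa I$ as $\delta\to0$, uniformly in $Z$ and $Z'$.

We may assume $\eta_*>0$ and use (4). Approximate $Y_0$, and a finite net of the $V(\omega)$, by isometries into the range of $E$. By Lemma 1 there are two mixers and a filter with $Y_0^*p_2G_{1,\omega}p_1V(\omega)$ uniformly as close to $\kappa I$ as we wish. Precede them by $G_0=P_{B'}$. Then (2) and (4) give $\eta_2\ge\kappa^2\eta(I,B')$. Let $B'\to\infty$. ∎

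*Proof of (b).* **The generators.** Let $Q$ be the projection onto the span of all $e_k$ that lie in the passband for some $\omega\in\Omega$, and let $L$ be its rank. Let $n$ be large, and identify $\mathbb C^n$ with the span of $e_0,\dots,e_{n-1}$.

Take a dense sequence $X_1,X_2,\dots$ of isometries $\mathbb C^N\to\mathbb C^n$. Split $\Omega$ into intervals $\Omega_r$ of positive length, and set $\Phi(\omega)=X_r$ on $\Omega_r$. These generators are bandlimited and orthonormal, so $\eta_3=1$ by Theorem 1. A final filter commutes with the LPF and cannot increase the efficiency, so we omit it.

**One mixer.** Since $\sum_k\|Qp_1e_k\|^2\le L$, some $k\in\{0,\dots,n-1\}$ has $\|Qp_1G_0e_k\|^2\le L/n$ for every filter $G_0$. There are $X_r$ whose first column is arbitrarily close to $e_k$. By (2), $\eta_1\le L/n$.

**Two mixers.** Fix $p_1,p_2$. For a filter $G_0$, a contraction $Y:\mathbb C^N\to QH$ and an $n\times N$ matrix $X$, put
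$$\Lambda_{G_0,Y}(X)=\sup_{G_1}\big|\operatorname{tr}(Y^*p_2G_1p_1G_0X)\big|=\sum_k\big|e_k^*p_1G_0X\,Y^*p_2e_k\big| .$$
Let $\Lambda=\sup_{G_0,Y}\Lambda_{G_0,Y}$. By duality between the trace norm and the operator norm,
$$N\,\sigma_{\min}(Qp_2G_1p_1G_0X)\le\Lambda(X)\qquad\text{for all }G_0,G_1 .$$
The function $\Lambda$ is a continuous seminorm. By (2) and the density of the $X_r$, it suffices to find an isometry $X$ with $\Lambda(X)<3\sqrt N$.

Let $\Gamma$ be an $n\times N$ matrix of independent standard complex Gaussians. Each term of $\Lambda_{G_0,Y}(\Gamma)$ is the modulus of a complex Gaussian. The Cauchy–Schwarz inequality gives
$$\mathbb E\Lambda_{G_0,Y}(\Gamma)\le\frac{\sqrt\pi}2\,\big\|p_1G_0|_{\mathbb C^n}\big\|_2\,\|Y^*p_2\|_2\le\frac{\sqrt\pi}2\sqrt{nN}.$$
Also, $\Lambda_{G_0,Y}$ is $\sqrt N$-Lipschitz for the Hilbert–Schmidt norm, because $\|Y\|_2\le\sqrt N$.

We next discretize $G_0$ and $Y$. The expression $\Lambda_{G_0,Y}(X)$ is a seminorm in each of them. The unit disc lies in the convex hull of $\sqrt2\{\pm1,\pm j\}$. At the cost of a factor $\sqrt2$, we may therefore restrict the $n$ relevant responses of $G_0$ to $\{\pm1,\pm j\}$. At the cost of a factor $1/0.98$, we may restrict $Y$ to a $0.02$-net of the contractions in operator norm. The size $M_0$ of this net depends only on $N$ and $L$.

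Gaussian concentration [18, Thm. 5.5 and Sec. 2.5] implies that any $M$ real $\ell$-Lipschitz functions of a standard complex Gaussian vector satisfy
$$\mathbb E\max_iF_i\le\max_i\mathbb EF_i+\ell\sqrt{\ln M}.$$
With $M=4^nM_0$ this yields
$$\mathbb E\Lambda(\Gamma)\le\frac{\sqrt2}{0.98}\,\sqrt{nN}\left(\frac{\sqrt\pi}2+\sqrt{\ln4+\frac{\ln M_0}n}\right).\tag{13}$$

In the polar decomposition $\Gamma=XS$, the isometry $X$ is independent of $S$. By unitary invariance, $\mathbb ES=\theta_nI$. The law of large numbers and the bound on second moments give $\theta_n/\sqrt n\to1$. Jensen's inequality gives $\theta_n\,\mathbb E\Lambda(X)\le\mathbb E\Lambda(\Gamma)$. Finally,
$$\frac{\sqrt2}{0.98}\Big(\frac{\sqrt\pi}2+\sqrt{\ln4}\Big)<2.98 .$$
Thus (13) implies $\mathbb E\Lambda(X)<3\sqrt N$ for all $n$ beyond a threshold that depends only on $N$ and $L$. Taking also $n\ge L/\varepsilon$ completes the proof. ∎

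For these generators, with $n>L$, a single mixer without a prefilter has efficiency zero. Indeed, $Qp_1$ annihilates some unit vector of $\mathbb C^n$, and the first columns of the $X_r$ come arbitrarily close to it. The single-mixer scheme of [1] can therefore fail for bandlimited orthonormal generators that five mixers handle without loss.

## VII. Conclusions and Open Problems

For Riesz generators and cascades of $T$-periodic mixers and ideal filters, the number $\eta_*$ in (3) governs recovery from lowpass data. Stable recovery at the cutoff $N\pi/T$ is possible exactly when $\eta_*>0$. Three binary mixers approach the efficiency $\eta_*$, whereas two may lose a factor of order $N$. Lossless recovery is possible exactly when $\eta_*=1$, and five binary mixers then achieve it.

We have not characterized the generators for which a single mixer without any prefilter succeeds, which is the form in which [1] poses its question. Our constructions also give no practical bound on the switching rate, since Lemma 2 needs $q$ exponentially large in $d\ge N$. Two questions arise directly from the results.

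**Problem 1.** For $N\ge10$, the least number of mixers that gives efficiency exactly one for all Riesz generators with uniform tails is three, four or five. Which is it?

**Problem 2.** For generators bandlimited to $K\pi/T$, can a fixed number of binary mixers guarantee efficiency $1/2$ at the cutoff $N\pi/T$, with a number of sign changes per period that is polynomial in $K$?
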